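# Exact Policy Learning under Redundancy on Undirected Networks with Byzantine Agents

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study multi-agent reinforcement learning on a fixed undirected network in which each regular agent has at most $F$ Byzantine neighbors. The agents have heterogeneous bounded costs and observe a common trajectory of a finite discounted Markov decision process that visits every state-action pair infinitely often. We give a model-free local algorithm with which, almost surely, every regular agent learns the regular agents' optimal policy exactly. It requires that this policy be uniquely optimal for every nonzero weighting $q\ge0$ of the regular agents with $Lq\le 8Fq$, where $L$ is the Laplacian of their subgraph. If that subgraph has algebraic connectivity $\lambda>8F$, it suffices that each action gap exceed $\sqrt{8F/(\lambda-8F)}$ times the standard deviation of that same gap across agents. This threshold does not depend on the discount factor or the number of states. The algorithm needs no knowledge of the topology and uses polynomially many rounds and passes over the state-action pairs. No number below $F$ can replace $8F$, and assuming the condition only for $0/1$ weightings makes the problem NP-hard.

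## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with private costs seek the policy that minimizes their average long-term cost. The $QD$-learning algorithm of [1] finds this policy on a connected peer-to-peer network by combining local $Q$-learning with consensus.

Xie, Mou and Sundaram [2] show that one Byzantine agent can take over $QD$-learning. They propose discarding extreme neighbor values on a $(2F+1)$-robust graph. Their stated error bound is the largest disagreement $R$ between the optimal $Q$-values of two regular agents, and they conclude that the optimal policy is learned when the action gaps are at least $2R$. Later work reduces communication [3] and adds function approximation [4], again with approximate guarantees. Exact values cannot be learned in general [5]. Lee and Panagou [6] recover them by allowing attacks on links only. Robust gossip [7] controls the bias of an average through the algebraic connectivity. Applying it to cost tables, followed by the usual perturbation bound, compares the smallest gap with the largest disagreement anywhere in the table and loses a factor $1/(1-\gamma)$, where $\gamma$ is the discount factor.

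A policy may be identifiable even when its value is not. For distributed optimization, Gupta and Vaidya [8] show that exact resilience is governed by $2F$-redundancy: every group of $N-2F$ regular agents must have the same optimum. Their general algorithm searches over subsets. The efficient peer-to-peer method of [9] needs a complete graph, smoothness and strong convexity, and the graph condition of [10] grows with the dimension. For differentiable unconstrained costs, redundancy forces all regular agents to share a minimizer [8]. A Markov decision process is different: redundancy can hold although no agent individually prefers the team's policy.

In this paper, we show that redundancy can be exploited efficiently on every undirected network, including networks with a Byzantine majority. The condition is that the optimal policy survive every reweighting $q\ge0$ with $Lq\le8Fq$. For algebraic connectivity above $8F$, it is enough to compare each gap with the disagreement about that same gap. We also show that the constant is optimal up to the factor $8$, and that assuming the condition only for sets of agents leads to NP-hardness. To our knowledge, this is the first exact-policy guarantee of this form against Byzantine agents on sparse networks.

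The algorithm rests on two mechanisms. The first is a coupling between neighbors through which no Byzantine message can increase the total squared distance to the solution. The second lets an agent act on its own cost only as far as its neighbors endorse its current policy.

The remaining ingredients are adapted from earlier work. These are primal-dual learning [11], linearized products of variables [12] (used with inlier indicators in robust statistics [13]), maximal lotteries [14], certified propagation [15], and a symmetrization bound for Perron roots [16].

*Organization:* Section II states the problem. Section III introduces trust vectors on complete networks. Section IV gives limits on all algorithms, followed by the general algorithm and the main theorem. Section V concludes.

*Notation:* Vector inequalities are entrywise. For $y\ge0$, $|y|$ is the sum of its entries. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection, $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector.

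## II. Problem Formulation

Agents $\mathcal V=\{1,\dots,N\}$ communicate over a fixed undirected graph, in one synchronous round per time step. Agent $n$ has neighbor set $\mathcal N_n$ and degree $d_n$. The agents are divided into regular agents $\mathcal R\ne\emptyset$ and an unknown set $\mathcal A$ of Byzantine agents. Byzantine agents know the instance and the entire past, may collude, and may send arbitrary and different messages to different neighbors.

**Assumption 1.** The set $\mathcal A$ is $F$-local [17] for a known integer $F\ge1$: every agent outside $\mathcal A$ has at most $F$ neighbors in $\mathcal A$.

The environment has states $\mathcal X=\{1,\dots,M\}$, a finite set $\mathcal U$ of at least two actions, unknown transition probabilities $p^u_{ij}$, and a known discount factor $\gamma\in(0,1)$. Let $\mathcal Z=\mathcal X\times\mathcal U$, $D=|\mathcal Z|$ and $H=1/(1-\gamma)$. As in [1], [2], a global controller chooses the actions. All agents observe the state $\mathbf x_t$ and action $\mathbf u_t$, and each observes its own random cost.

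**Assumption 2.** Let $\mathcal F_t$ contain all states, actions and messages up to time $t$ and all earlier costs. Given $\mathcal F_t$, the next state has law $p^{\mathbf u_t}_{\mathbf x_t\cdot}$, and the cost of agent $n\in\mathcal R$ lies in $[0,1]$ and has unknown mean $c_n(\mathbf x_t,\mathbf u_t)$.

**Assumption 3.** Almost surely, each pair in $\mathcal Z$ occurs infinitely often.

A *sweep* starts at a stopping time and ends once every pair has been tried. Each agent records the cost and successor state at the first visit to each pair. By the tower property, these samples are conditionally unbiased given the history at the start of the sweep.

Let $\pi^*:\mathcal X\to\mathcal U$ be optimal, from every initial state, for the discounted cost $\sum_{n\in\mathcal R}c_n$. An algorithm *learns exactly* if, almost surely, all regular agents output such a policy from some time on.

Let $V^n\in[0,H]^M$ be the value of $\pi^*$ under $c_n$. Define the advantage

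$$A^n(i,u)=c_n(i,u)+\gamma\sum_jp^u_{ij}V^n(j)-V^n(i).\tag{1}$$

It lies in $[-H,H]$ and vanishes outside $\mathcal Z^-=\{(i,u):u\ne\pi^*(i)\}$. Advantages are linear in the cost. Hence, by Bellman's equation, $\pi^*$ is the unique optimal policy for $\sum_nq_nc_n$ exactly when $\sum_nq_nA^n(z)>0$ for all $z\in\mathcal Z^-$.

Let $L$ be the Laplacian of the subgraph induced by $\mathcal R$:

$$(Lq)_n=\sum_{l\in\mathcal N_n\cap\mathcal R}(q_n-q_l).$$

**Definition 1 (Closed weighting).** Let $\theta\ge0$. A vector $q\in\mathbb R^{\mathcal R}$ is *$\theta$-closed* if $q\ge0$ and $Lq\le\theta q$. A set $\mathcal S\subseteq\mathcal R$ is $\theta$-closed if its indicator is. Equivalently, each member of $\mathcal S$ has at most $\theta$ regular neighbors outside $\mathcal S$.

**Definition 2 (Redundancy).** An instance is *$\theta$-redundant* if $\pi^*$ is the unique optimal policy for $\sum_nq_nc_n$ for every nonzero $\theta$-closed $q$. Its *margin* is

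$$g=\min\Big\{\sum_{n\in\mathcal R}q_nA^n(z):\ z\in\mathcal Z^-,\ q\text{ is }\theta\text{-closed},\ |q|=1\Big\}.\tag{2}$$

By compactness, $0<g\le H$.

**Remark 1.** Closed weightings are a fractional version of the non-reachable sets of [17]. On a complete graph with $|\mathcal R|>F$, the normalized $F$-closed weightings are those with $q_n\le1/(|\mathcal R|-F)$. They form the convex hull of the uniform weightings on $|\mathcal R|-F$ agents. When $|\mathcal A|=F$, $F$-redundancy is therefore the $2F$-redundancy condition on group optima, with a unique optimum.

## III. Exact Learning for Complete Networks

We first treat complete networks, where the role of trust vectors is easiest to see.

### A. Equivalent Expressions of the Advantages

Define $B\in\mathbb R^{D\times M}$ by

$$(Bh)(i,u)=\gamma\sum_jp^u_{ij}h(j)-h(i)+\frac{1-\gamma}{M}\sum_jh(j).$$

Let $\mu^*(z)=(1-\gamma)\sum_t\gamma^t\,\mathbb P((\mathbf x_t,\mathbf u_t)=z)$ under $\pi^*$, with a uniform initial state. This probability vector vanishes on $\mathcal Z^-$ and satisfies the flow equation $B^\top\mu^*=0$.

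By (1), $c_n+BV^n-A^n$ is a constant vector. Pairing it with $\mu^*$ shows that the constant is $\langle c_n,\mu^*\rangle$. Thus, for every $y\ge0$,

$$\langle y,c_n+BV^n\rangle-|y|\langle c_n,\mu^*\rangle=\langle y,A^n\rangle.\tag{3}$$

The definition of $B$ also gives

$$\langle y,Be_i\rangle\ge\frac{|y|}{HM}-\sum_uy(i,u).\tag{4}$$

### B. Convergence with Trust Vectors

For a set $I$ of agents, let $\mathcal K(I)$ be the polytope of tuples $(\mu,(\nu_l)_{l\in I})$ of vectors in $\mathbb R^{\mathcal Z}$ such that

$$\mu\ge0,\quad|\mu|=1,\quad0\le\nu_l\le\mu,\quad\sum_{l\in I}(\mu-\nu_l)\le F\mu.\tag{5}$$

The *trust vector* $\nu_l$ stands for the product of $\mu$ with the indicator that $l$ is regular.

On a complete network, each agent can collect a cost table $c_l$ from every agent. The tables of Byzantine agents are arbitrary. Let $\mathcal P\subseteq\mathcal K(\mathcal V)$ be defined by $B^\top\mu=0$ and $B^\top\nu_l=0$ for all $l$. For $p=(\mu,\nu)$ and $p'=(\mu',\nu')$ in $\mathcal P$, set

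$$\Psi(p,p')=\sum_{l\in\mathcal V}\big(|\nu'_l|\langle c_l,\nu_l\rangle-|\nu_l|\langle c_l,\nu'_l\rangle\big).\tag{6}$$

This bilinear form is skew-symmetric. By the minimax theorem, some $p\in\mathcal P$ satisfies $\Psi(p,p')\le0$ for all $p'\in\mathcal P$. Dualizing the maximization over $p'$ finds such a $p$ by a linear program of polynomial size.

**Proposition 1.** Suppose Assumptions 1–3 hold, the network is complete, $N>2F$, and the instance is $F$-redundant with margin $g$. After $k$ sweeps, let each regular agent compute such a $p$ from the empirical transitions and the reported empirical costs, and output $i\mapsto\arg\max_u\mu(i,u)$. Then all regular agents output $\pi^*$ with probability at least $1-2ND\,e^{-kg^2/(2H^4)}$.

The proof is in the appendix.

**Remark 2.** Policy iteration with trimmed advantages does not achieve this, even without an attack. Take $N\ge3$ agents and $N$ states. Action 1 is free and moves to a uniformly random state. At state $i$, action 2 stays put, and costs $1$ to agent $i$ and $\delta>0$ to the others. Every agent's optimal policy always plays action 1. Yet under the policy that always plays action 2, each agent $n\ne i$ assigns action 1 at state $i$ the advantage $\gamma H(1-\delta)/N-\delta$. This is positive for small $\delta$, so trimming the one dissenting value leaves the policy unchanged.

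## IV. Resilient Exact Learning for General Networks

We now allow any undirected graph. The first proposition explains why closedness at level $F$ arises.

**Proposition 2.**

(i) Suppose $\mathcal V$ is partitioned into nonempty sets $\mathcal S,\mathcal T_1,\mathcal T_2$, where both $\mathcal T_j$ are $F$-local and every agent in $\mathcal S$ has exactly $F$ neighbors in each. If $0\le\theta<F$, no algorithm learns exactly on all $\theta$-redundant instances on this graph, even with known topology.

(ii) On any graph, suppose a nonempty $F$-closed set $\mathcal S$ shares no optimal policy with $\mathcal R$. Then an algorithm whose agents know only their own edges fails either on this instance or on one whose regular agents are $\mathcal S$, with unchanged costs, and $\mathcal A$, with zero costs.

*Proof.* (i) Take one state and two actions, with costs $(0,0)$ on $\mathcal S$, $(0,1)$ on $\mathcal T_1$ and $(1,0)$ on $\mathcal T_2$. Let $\mathcal A=\mathcal T_2$. If a $\theta$-closed $q$ vanishes on $\mathcal T_1$, then

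$$F|q|=\sum_{n\in\mathcal S}(Lq)_n\le\theta|q|,$$

so $q=0$. The instance is thus $\theta$-redundant with optimal action 1. Likewise, $\mathcal A=\mathcal T_1$ gives a $\theta$-redundant instance with optimal action 2. If everyone follows the algorithm, the two executions coincide.

(ii) Form a second graph by deleting the edges with no endpoint in $\mathcal S$. The set $\mathcal R\setminus\mathcal S$ is $F$-local in it. Let $\mathcal R$ run the algorithm with their original edges. Let $\mathcal A$ run it with zero costs and their edges in the second graph. This is an execution of the original instance. It is also an execution on the second graph in which $\mathcal R\setminus\mathcal S$ are Byzantine and jointly simulate their deleted edges. No output of an agent in $\mathcal S$ is correct in both. ∎

One might therefore hope to assume redundancy only for closed sets. The next proposition, proved in the appendix, shows that this is intractable even with any constant slack.

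**Proposition 3.** Fix an integer $\theta\ge1$. Consider instances with $F=1$, one state, two actions and deterministic costs, in which every nonempty $\theta$-closed set prefers the same action with average advantage at least $1/(4N)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm lets all regular agents find that action on all such instances.

We now describe an algorithm for the fractional condition. It runs in stages $s=1,2,\dots$, with parameters

$$K=s^8,\qquad\alpha=s^{-4},\qquad\varepsilon=s^{-1}.$$

Agent $n$ keeps $(\mu_n,(\nu_{nl})_l)\in\mathcal K(\mathcal N_n)$ and a value estimate $h_n\in[0,H+1]^M$. Each iteration has an endorsement step and an update step. In both, a received vector is replaced by $0$ if it is missing, has a negative entry, or has sum above one.

*Endorsement.* Set $\rho_n^0=1$. In round $r=1,\dots,K$, agent $n$ sends $\rho_n^{r-1}\mu_n$ to its neighbors. For each $z$, it discards the $F$ largest received entries (all of them if $d_n\le F$) and sums the rest to obtain $b_n^r(z)$. It then sets

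$$\rho_n^r=\max\{\rho\in[0,1]:(d_n-8F)\rho\,\mu_n\le b_n^r+\varepsilon\mathbf 1\}.\tag{7}$$

Its weight for this iteration is $\rho_n=K^{-1}\sum_{r=1}^K\rho_n^r$.

*Update.* Agent $n$ sends $\nu_{nl}$ to neighbor $l$ and receives $\nu_{ln}$. It then observes one sweep. Let $\hat c_n$ be its sampled costs, and let $\hat B$ be $B$ with each transition law replaced by a point mass at the sampled successor. Define

$$\Phi(x,y)=\langle y,x+y\rangle x-\langle x,x+y\rangle y.\tag{8}$$

The agent simultaneously updates

$$(\mu_n,(\nu_{nl})_l)\leftarrow\Pi_{\mathcal K(\mathcal N_n)}\Big(\mu_n-\alpha\rho_n(\hat c_n+\hat Bh_n),\ \big(\nu_{nl}-\tfrac14\Phi(\nu_{nl},\nu_{ln})\big)_l\Big),\tag{9}$$

$$h_n\leftarrow\Pi_{[0,H+1]^M}\big(h_n+\alpha\rho_n\hat B^\top\mu_n\big).\tag{10}$$

**Algorithm 1: Stage $s$ at regular agent $n$**

1. Set $\mu_n=\mathbf 1/D$, $\nu_{nl}=\mu_n$ for all $l\in\mathcal N_n$, $h_n=0$ and $Y_n=0$.
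2. Repeat $K$ times:
   - Compute $\rho_n$ by endorsement.
   - Set $Y_n\leftarrow Y_n+\rho_n\mu_n/K$.
   - Exchange trust vectors, observe a sweep, and apply (9)–(10).
3. Set $Z_n=Y_n$. For $K$ rounds, exchange $Z_n$ and replace each $Z_n(z)$ by the larger of itself and the $(F+1)$-th largest received entry, if there is one.
4. Output $i\mapsto\arg\max_uZ_n(i,u)$ until the next stage ends.

Below, $C$ denotes a positive quantity bounded by a universal polynomial in $N,D,H$. It may change from line to line. Let

$$\omega(x,y)=\|x\|^2\|y\|^2-\langle x,y\rangle^2,$$

and let $\Omega_k$ be the value of $\sum_{n\in\mathcal R}\sum_{l\in\mathcal N_n}\omega(\nu_{nl},\nu_{ln})$ in iteration $k$, before the update. Write $Y(z)=(Y_n(z))_{n\in\mathcal R}$ for the final averages.

The next two propositions hold under Assumptions 1–3, against every attack and without any redundancy. Their proofs are in the appendix.

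**Proposition 4 (Dissipation).** In stage $s$, $\sum_{k=1}^K\Omega_k\le Cs^4$. Moreover, with probability at least $1-(NM+1)e^{-s^4/2}$,

$$\sum_{n\in\mathcal R}\langle Y_n,A^n+B\varphi_n\rangle\le C/s^2\tag{11}$$

holds simultaneously for $\varphi=0$ and for every $\varphi$ in which one $\varphi_n$ is a coordinate vector and the others are zero.

**Proposition 5 (Endorsement).** Let $\eta=\varepsilon+N/K$.

(i) For every $z$, $LY(z)\le8FY(z)+\eta\mathbf 1$.

(ii) If $N\sqrt{D\Omega_k}\le\varepsilon$, then in iteration $k$ every nonempty $F$-closed set contains an agent with $\rho_n=1$.

Our main result combines these properties.

**Theorem 1.** Consider any fixed undirected network. Suppose Assumptions 1–3 hold and the instance is $8F$-redundant with margin $g$. There is a universal polynomial $C_0(N,D,H)$ such that, for every attack and every $s\ge C_0/g$,

$$\mathbb P\big(\text{all regular agents output }\pi^*\text{ in stage }s\text{ of Algorithm 1}\big)\ge1-(NM+1)e^{-s^4/2}.$$

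In particular, Algorithm 1 learns exactly.

*Proof.* We work on the event in Proposition 4.

*Step 1: suboptimal actions receive little weight.* Since $L\mathbf 1=0$ and $8F\ge1$, Proposition 5(i) shows that $Y(z)+\eta\mathbf 1$ is $8F$-closed. By (2), for $z\in\mathcal Z^-$,

$$\sum_{n\in\mathcal R}Y_n(z)A^n(z)\ge g|Y(z)|-\eta NH.$$

For all other $z$, the left side is zero. Put $\beta=\sum_{z\in\mathcal Z^-}|Y(z)|$. Summing over $z$ gives

$$\sum_{n\in\mathcal R}\langle Y_n,A^n\rangle\ge g\beta-C/s.\tag{12}$$

Together with (11) for $\varphi=0$, this yields $\beta\le C/(gs)$.

*Step 2: every closed set contains an informed agent.* Taking $\varphi_n=e_i$ in (11) and subtracting (12) gives $\langle Y_n,Be_i\rangle\le C/s$. By (4), Step 1 and $g\le H$,

$$Y_n(i,\pi^*(i))\ge\frac{|Y_n|}{HM}-\frac{C}{gs}\qquad(n\in\mathcal R,\ i\in\mathcal X).\tag{13}$$

Since $\sum_k\Omega_k\le Cs^4$, the hypothesis of Proposition 5(ii) fails in at most $Cs^6$ iterations.

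Let $\tau=1/(4NHM)$. Using $g\le H$, choose $C_0$ so that $s\ge C_0/g$ ensures all of the following:

- at most $K/2$ iterations fail that hypothesis;
- $K\ge N$;
- $\beta$ and the error term in (13) are below $\tau$.

Every nonempty $F$-closed set $\mathcal S$ then has $\sum_{n\in\mathcal S}|Y_n|\ge1/2$. It therefore contains an agent with $|Y_n|\ge1/(2N)$. By (13), this agent has $Y_n(i,\pi^*(i))\ge\tau$ for all $i$.

*Step 3: only the optimal actions spread.* Among any $F+1$ neighbors of a regular agent, one is regular. Hence line 3 of the algorithm never increases $\max_{n\in\mathcal R}Z_n(z)$. It follows that $Z_n(z)\le\beta<\tau$ for all $n\in\mathcal R$ and $z\in\mathcal Z^-$.

Now fix $z=(i,\pi^*(i))$. Let $\mathcal S_r$ be the set of regular agents with $Z_n(z)<\tau$ after $r$ rounds of line 3. These sets are nested. If $\mathcal S_N\ne\emptyset$, then $\mathcal S_r=\mathcal S_{r+1}\ne\emptyset$ for some $r<N$. A member of $\mathcal S_r$ with $F+1$ regular neighbors outside it would have left in round $r+1$. So $\mathcal S_r$ is $F$-closed, which contradicts Step 2.

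Thus every regular agent ends with $Z_n(i,\pi^*(i))\ge\tau$ for all $i$, and outputs $\pi^*$. The failure probabilities are summable over $s$, so the Borel–Cantelli lemma gives the last claim. ∎

For well-connected networks, the hypothesis has a simple sufficient form. Let $\bar A(z)$ and $\sigma(z)$ be the mean and standard deviation of $A^n(z)$ for $n$ uniform on $\mathcal R$. Note that $\bar A(z)$ is the action gap of the average cost.

**Corollary 1.** Suppose Assumptions 1–3 hold and the second smallest eigenvalue $\lambda$ of $L$ exceeds $8F$. Let $\kappa=\sqrt{8F/(\lambda-8F)}$. If

$$\bar A(z)>\kappa\,\sigma(z)\qquad\text{for every }z\in\mathcal Z^-,\tag{14}$$

then Theorem 1 applies, with $g\ge\min_{z\in\mathcal Z^-}(\bar A(z)-\kappa\sigma(z))$.

*Proof.* Let $q$ be $8F$-closed, with mean $m>0$ and standard deviation $v$. Since $q\ge0$,

$$\lambda v^2\le q^\top Lq/|\mathcal R|\le8F(m^2+v^2).$$

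Hence $v\le\kappa m$. By the Cauchy–Schwarz inequality,

$$\frac1{|\mathcal R|}\sum_nq_nA^n(z)\ge m\bar A(z)-v\sigma(z)\ge m(\bar A(z)-\kappa\sigma(z)).\qquad∎$$

**Remark 3.** The order of $\kappa$ is optimal. On a complete graph, both instances in Proposition 2(i) have $\lambda=N-F$ and $\bar A/\sigma=\sqrt{F/(\lambda-F)}$. So neither Theorem 1 nor Corollary 1 holds, for any algorithm, with $8F$ replaced by a number below $F$.

**Remark 4.** Condition (14) treats each pair separately, so a large disagreement about one action does not endanger a small gap elsewhere. Agent-specific cost offsets do not affect it, although they change the quantity $R$ of [2]. It also allows most agents to be wrong. If $A^n(z)$ is a positive multiple of $3$ for one third of the agents and the same multiple of $-1$ for the rest, then (14) holds at $z$ whenever $\lambda>264F$, for every $\gamma$.

**Remark 5.** An agent needs no knowledge of $N$, $g$ or the topology beyond its own edges. It stores $O((d_n+1)D)$ numbers, sends $D$ numbers per edge per round, and never transmits a cost. The first $s$ stages use at most $s^9$ sweeps and $O(s^{17})$ communication rounds; we have not optimized these exponents.

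Finite precision suffices. Round the arguments of the projections to multiples of $1/K$, and round each $\rho_n^r$ upward to such a multiple. This adds at most $C/K=C\alpha^2$ to (15) below and $N/K$ to $\eta$, which does not affect the proofs. Each projection is a convex quadratic program, so the computation is polynomial as well.

**Remark 6.** Theorem 1 concerns the policy, not the team's value, and makes no claim when redundancy fails. Poor connectivity makes its hypothesis more demanding: an agent with at most $8F$ regular neighbors must itself prefer $\pi^*$. Unlike the algorithm of [2], ours needs two-way links.

## V. Conclusion

On any fixed undirected network with an $F$-local Byzantine set, $8F$-redundancy allows all regular agents to learn their optimal policy exactly, by a local model-free algorithm with polynomial complexity. The redundancy level cannot be lowered below $F$, and level $F$ suffices on complete networks with $N>2F$. The best constant for general networks and the extension to directed networks remain open.

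## References

[1] S. Kar, J. M. F. Moura, and H. V. Poor, "$QD$-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Processing*, 2013.

[2] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent $QD$-learning," arXiv preprint, 2021.

[3] Y. Xie, S. Mou, and S. Sundaram, "Communication-efficient and resilient distributed $Q$-learning," *IEEE Trans. Neural Networks and Learning Systems*, 2024.

[4] L. Ye *et al.*, "Resilient multi-agent reinforcement learning with function approximation," *IEEE Trans. Automatic Control*, 2024.

[5] Hairi *et al.*, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," arXiv:2409.12882, 2024.

[6] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," arXiv:2604.02791, 2026.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *ICML*, 2025.

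[8] N. Gupta and N. H. Vaidya, "Resilience in collaborative optimization: Redundant and independent cost functions," arXiv:2003.09675, 2020.

[9] N. Gupta, T. T. Doan, and N. H. Vaidya, "Byzantine fault-tolerance in decentralized optimization under minimal redundancy," arXiv:2009.14763, 2020.

[10] J. Zhu, Y. Lin, A. Velasquez, and J. Liu, "Resilient distributed optimization," arXiv:2209.13095, 2022.

[11] Y. Jin and A. Sidford, "Efficiently solving MDPs with stochastic mirror descent," in *ICML*, 2020.

[12] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Mathematics*, 1990.

[13] S. B. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," in *STOC*, 2018.

[14] P. C. Fishburn, "Probabilistic social choice based on simple voting comparisons," *Review of Economic Studies*, 1984.

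[15] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," in *PODC*, 2004.

[16] A. J. Schwenk, "Tight bounds on the spectral radius of asymmetric nonnegative matrices," *Linear Algebra and its Applications*, 1986.

[17] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Selected Areas in Communications*, 2013.

[18] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 2007.

## Appendix

### A. Preliminary Lemmas

**Lemma 1.** Let $x,y\in\mathbb R^{\mathcal Z}$ be nonnegative with $|x|,|y|\le1$, and write $\omega=\omega(x,y)$. Then

$$\Phi(y,x)=-\Phi(x,y),\qquad\langle\Phi(x,y),x\rangle=\omega,\qquad\|\Phi(x,y)\|^2\le4\omega.$$

Moreover, every entry of $|y|x-|x|y$ has absolute value at most $\sqrt{D\omega}$.

*Proof.* The first two identities follow by expanding (8). They imply $\langle\Phi(x,y),y\rangle=-\omega$. Pairing (8) with $\Phi(x,y)$ then gives $\|\Phi(x,y)\|^2=\omega\|x+y\|^2\le4\omega$.

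Entry $z$ of $|y|x-|x|y$ is $\sum_{z'}(x_zy_{z'}-x_{z'}y_z)$. The last claim follows from the Cauchy–Schwarz inequality and Lagrange's identity $\omega=\sum_{z<z'}(x_zy_{z'}-x_{z'}y_z)^2$. ∎

**Lemma 2.** Let $\mathcal S$ be a nonempty set of agents, each with at most $2F$ neighbors outside $\mathcal S$. For $n\in\mathcal S$, put $I_n=\mathcal N_n\cap\mathcal S$ and

$$\Xi_n=\Big\{\xi\in[0,1]^{I_n}:\sum_{l\in I_n}(1-\xi_l)\le2F\Big\}.$$

Suppose $w_{nl}\in[0,1]$ and $\sum_{l\in I_n}(1-w_{nl})\le F$ for all $n\in\mathcal S$. Then there is $q\in[0,1]^{\mathcal S}$ with $\max_nq_n=1$ such that

$$\sum_{l\in I_n}\xi_lw_{ln}q_l\ge(d_n-8F)q_n\qquad\text{for all }n\in\mathcal S,\ \xi\in\Xi_n.$$

*Proof.* For $q\ge0$, define

$$T_n(q)=(N-d_n)q_n+\min_{\xi\in\Xi_n}\sum_{l\in I_n}\xi_lw_{ln}q_l.$$

This map is continuous, nonnegative and positively homogeneous. Fix $\delta>0$ and apply Brouwer's theorem to the map $q\mapsto(T(q)+\delta\mathbf 1)/|T(q)+\delta\mathbf 1|$ on the simplex. We obtain $q>0$ with $|q|=1$ and $T(q)+\delta\mathbf 1=rq$ for some $r>0$.

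Let $\xi_{nl}$ be minimizers at this $q$, and put $m_{nl}=\xi_{nl}w_{ln}\in[0,1]$. For each edge $\{n,l\}$ inside $\mathcal S$,

$$m_{nl}\frac{q_l}{q_n}+m_{ln}\frac{q_n}{q_l}\ge2\sqrt{m_{nl}m_{ln}}\ge2m_{nl}m_{ln}.$$

Since all four factors lie in $[0,1]$,

$$m_{nl}m_{ln}\ge1-(1-\xi_{nl})-(1-\xi_{ln})-(1-w_{nl})-(1-w_{ln}).$$

Summing over these edges gives

$$\sum_{n\in\mathcal S}\sum_{l\in I_n}m_{nl}\frac{q_l}{q_n}\ge\sum_{n\in\mathcal S}(|I_n|-6F)\ge\sum_{n\in\mathcal S}(d_n-8F).$$

Therefore $r|\mathcal S|\ge\sum_nT_n(q)/q_n\ge(N-8F)|\mathcal S|$, and so $T(q)\ge(N-8F)q-\delta\mathbf 1$. Take a limit point of $q$ as $\delta\to0$ and rescale it to have largest entry one. ∎

### B. Proof of Proposition 1

First suppose the transitions and the regular agents' tables are exact. Take $\mu'=\mu^*$, with $\nu'_l=\mu^*$ for regular $l$ and $\nu'_l=0$ otherwise. This point lies in $\mathcal P$ because $|\mathcal A|\le F$. All Byzantine terms in (6) vanish. By (3) and $B^\top\nu_l=0$,

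$$0\ge\Psi(p,p')=\sum_{z\in\mathcal Z^-}\sum_{l\in\mathcal R}\nu_l(z)A^l(z).$$

Fix $z$ and let $q=(\nu_l(z))_{l\in\mathcal R}$. By (5),

$$|q|\ge(|\mathcal R|-F)\mu(z)\ge(|\mathcal R|-F)q_l\qquad\text{for all }l\in\mathcal R.$$

Thus $q$ is $F$-closed, and (2) gives $0\ge g(|\mathcal R|-F)\sum_{z\in\mathcal Z^-}\mu(z)$. Hence $\mu$ vanishes on $\mathcal Z^-$. By (4) and $B^\top\mu=0$, it gives every state positive mass. The output is therefore $\pi^*$.

It remains to show that the empirical instance is $F$-redundant with the same policy. Let $\Delta^n(z)$ be the empirical mean of "cost plus $\gamma V^n$ at the successor" at $z$, minus its true mean. Each sample lies in $[0,H]$. By the Azuma–Hoeffding inequality and a union bound, $\|\Delta^n\|_\infty<g/(2H)$ for all regular $n$ with the stated probability.

Let $Q^n$ and $\hat Q^n$ be the true and empirical $Q$-functions of $\pi^*$. Subtracting their evaluation equations gives

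$$\|\hat Q^n-Q^n\|_\infty\le\|\Delta^n\|_\infty+\gamma\|\hat Q^n-Q^n\|_\infty.$$

So $\|\hat Q^n-Q^n\|_\infty<g/2$, and each advantage changes by less than $g$. The claim follows from (2). ∎

### C. Proof of Proposition 3

We use the following result of [18]: for every $\epsilon>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within a factor $m^{1-\epsilon}$.

Let $\Gamma$ have $m$ vertices and independence number $\iota$, and put $k=\lceil\sqrt m\rceil$. Create one *item* agent per vertex. For each clique of $\Gamma$ with between $1$ and $\theta+1$ vertices, create $4\theta$ *checker* agents adjacent to its items. Join all checkers to one another, and add no other edges. The network has polynomial size, and every independent set of items is $1$-local.

Give each item the costs $(1,0)$. Give each checker the costs $(0,a)$, where $a$ times the number of checkers equals $m-k+\frac12$. There are at least $4\theta m$ checkers, so $a\le1/(4\theta)$.

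Suppose only items are Byzantine, and let $\mathcal S$ be a nonempty $\theta$-closed set. Each item has more than $\theta$ checker neighbors, so $\mathcal S$ contains a checker. It therefore omits at most $\theta$ checkers, and contains a checker of every listed clique. If $b$ items lie outside $\mathcal S$, then

$$\sum_{n\in\mathcal S}(c_n(2)-c_n(1))\in\Big[b-k+\tfrac14,\ b-k+\tfrac12\Big].$$

Consider two cases.

- If $\iota\ge k$, let $\mathcal A$ be an independent set of $k$ items. Then $b\ge k$, and every such $\mathcal S$ prefers action 1 by at least $1/4$ in total.
- If $(\iota+1)^\theta\le k$, let $\mathcal A=\emptyset$. The omitted items contain no $(\theta+1)$-clique, since a checker of that clique in $\mathcal S$ would violate closedness. The Ramsey bound gives $b<\binom{\iota+\theta}{\theta}\le(\iota+1)^\theta\le k$. Every such $\mathcal S$ prefers action 2 by at least $1/2$ in total.

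In both cases, it is a legal execution for all agents to follow the algorithm. Simulating this execution up to the polynomial time bound and reading a checker's output distinguishes the cases. For any $\Gamma$, we thus certify either $\iota>k^{1/\theta}-1$ or $\iota<k$. This approximates $\iota$ within $O(m^{1-1/(2\theta)})$, which implies $\mathrm P=\mathrm{NP}$. ∎

### D. Proof of Proposition 4

Fix one of the at most $NM+1$ choices of $\varphi$. For $n\in\mathcal R$, put $\nu^*_{nl}=\mu^*$ if $l$ is regular and $\nu^*_{nl}=0$ otherwise. By Assumption 1, $(\mu^*,(\nu^*_{nl})_l)\in\mathcal K(\mathcal N_n)$. Also $V^n+\varphi_n\in[0,H+1]^M$. At the start of iteration $k$, define

$$E_k=\sum_{n\in\mathcal R}\Big(\|\mu_n-\mu^*\|^2+\sum_{l\in\mathcal N_n}\|\nu_{nl}-\nu^*_{nl}\|^2+\|h_n-V^n-\varphi_n\|^2\Big).$$

Then $0\le E_k\le C$, and the projections in (9)–(10) cannot increase this quantity.

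Write $\Phi_{nl}=\Phi(\nu_{nl},\nu_{ln})$. By Lemma 1,

$$\big\|\nu_{nl}-\tfrac14\Phi_{nl}-\nu^*_{nl}\big\|^2\le\|\nu_{nl}-\nu^*_{nl}\|^2-\tfrac14\omega(\nu_{nl},\nu_{ln})+\tfrac12\langle\Phi_{nl},\nu^*_{nl}\rangle.$$

If $l$ is Byzantine, the last term is zero, whatever $l$ sent. If $l$ is regular, it cancels the corresponding term for $(l,n)$. Expanding the remaining squares yields

$$E_{k+1}\le E_k-\tfrac14\Omega_k-2\alpha X_k+C\alpha^2,\tag{15}$$

where

$$X_k=\sum_{n\in\mathcal R}\rho_n\Big(\langle\hat c_n,\mu_n-\mu^*\rangle-\langle\mu^*,\hat Bh_n\rangle+\langle\mu_n,\hat B(V^n+\varphi_n)\rangle\Big).$$

Here the terms $\langle\mu_n,\hat Bh_n\rangle$ from (9) and (10) have cancelled, and $-C\le X_k\le C$.

Since $\alpha^2K=1$, summing (15) gives

$$\tfrac14\sum_k\Omega_k+2\alpha\sum_kX_k\le C.$$

It follows that $\sum_k\Omega_k\le C\alpha K=Cs^4$ and $K^{-1}\sum_kX_k\le C/s^4$.

The variables $\rho_n,\mu_n,h_n$ are fixed before the sweep of iteration $k$ starts. By unbiasedness, $B^\top\mu^*=0$ and (3), the conditional mean of $X_k$ at that time is

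$$\bar X_k=\sum_{n\in\mathcal R}\rho_n\langle\mu_n,A^n+B\varphi_n\rangle.$$

Azuma's inequality gives $\sum_k(\bar X_k-X_k)\le CK^{3/4}$, except with probability at most $e^{-\sqrt K/2}=e^{-s^4/2}$. On this event, $K^{-1}\sum_k\bar X_k\le C/s^2$, which is (11). A union bound over $\varphi$ completes the proof. ∎

### E. Proof of Proposition 5

(i) All received entries are nonnegative, and at most $F$ come from Byzantine agents. Discarding the $F$ largest therefore gives

$$b_n^r(z)\le\sum_{l\in\mathcal N_n\cap\mathcal R}\rho_l^{r-1}\mu_l(z).$$

Average the inequality in (7) over $r$. Since $K^{-1}\sum_{r=1}^K\rho_l^{r-1}\le\rho_l+1/K$, we obtain

$$(d_n-8F)\rho_n\mu_n(z)\le\sum_{l\in\mathcal N_n\cap\mathcal R}\rho_l\mu_l(z)+\eta.$$

Now average over the iterations and use $d_n\ge|\mathcal N_n\cap\mathcal R|$.

(ii) Let $\mathcal S$ be nonempty and $F$-closed. Each member has at most $2F$ neighbors outside $\mathcal S$, counting Byzantine ones. Put $w_{nl}=|\nu_{nl}|\in[0,1]$. Summing the last constraint in (5) over $z$ gives $\sum_l(1-w_{nl})\le F$. Let $q$ be the vector supplied by Lemma 2.

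For adjacent $n,l\in\mathcal S$, Lemma 1 and the hypothesis on $\Omega_k$ give

$$\mu_l(z)\ge w_{nl}\nu_{ln}(z)\ge w_{ln}\nu_{nl}(z)-\varepsilon/N.\tag{16}$$

We show by induction that $\rho_n^r\ge q_n$ for all $n\in\mathcal S$. This is clear for $r=0$. Suppose it holds for $r-1$, and fix $n\in\mathcal S$ and $z$ with $\mu_n(z)>0$.

For $l\in I_n$, set $\xi_l=0$ if the entry from $l$ was discarded in round $r$, and $\xi_l=\nu_{nl}(z)/\mu_n(z)$ otherwise. At most $F$ entries are discarded, so (5) implies $\xi\in\Xi_n$. By the induction hypothesis, (16) and Lemma 2,

$$b_n^r(z)\ge\mu_n(z)\sum_{l\in I_n}\xi_lw_{ln}q_l-\varepsilon\ge(d_n-8F)q_n\mu_n(z)-\varepsilon.$$

When $\mu_n(z)=0$, the constraint in (7) at $z$ holds trivially. Thus $\rho=q_n$ is feasible in (7), which completes the induction.

An agent with $q_n=1$ consequently has $\rho_n^r=1$ in every round, and hence $\rho_n=1$. ∎
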